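# Reweighted Hard Thresholding with Nesterov's Gradient Method: Sharp Measurement Thresholds for Structured Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Cevher and Jafarpour combined Nesterov's gradient method with model-based hard thresholding and obtained an *online* recovery guarantee, whose error term is known only after the run. We reweight the thresholding step and prove an *a priori* guarantee with a linear rate, under a null space condition. The guarantee covers every model given by a family $\mathcal S$ of supports of size at most $K$, in a basis or a tight frame. With Gaussian measurements, the algorithm succeeds above $K+2\log|\mathcal S|+O(\sqrt{K\log(e|\mathcal S|)})$ measurements, and its number of model projections does not depend on the dimensions. When $K=o(\log|\mathcal S|)$, it recovers a given signal above $2\log|\mathcal S|$ measurements and all signals at once above $2e\log|\mathcal S|$. We prove that both constants are optimal: below them, every algorithm that accesses the model through projections needs exponentially many of them on some model.

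## 1 Introduction

We study *structured sparse recovery*. A vector $x^*$ is supported on an unknown member of a family $\mathcal S$ of index sets. Given $\Phi\in\mathbb R^{M\times N}$, the data $u=\Phi x^*+n$, and a routine that projects onto the model, we want to estimate $x^*$ with error $O(\|n\|)$. Clustered, separated and tree-shaped supports are standard examples [3].

It is well known that $M=O(K+\log|\mathcal S|)$ Gaussian measurements suffice [3]. For unstructured sparsity with $K\ll N$, the constants for $\ell_1$-minimization are also known: it needs about $2K\log(N/K)$ measurements for one signal and $2eK\log(N/K)$ for all signals [5]. We show that a variant of the algorithm in [1] attains the constants $2$ and $2e$ for every model with $K\ll\log|\mathcal S|$, and that no efficient projection-based method improves them in general.

## 2 Preliminaries

Let $D\in\mathbb R^{N'\times N}$ satisfy $D^TD=I$, so that $D$ is an orthonormal basis or a tight frame. Let $\mathcal S$ be a family of subsets of $\{1,\dots,N'\}$ of size at most $K$, and put $R=\log|\mathcal S|$. The model $\Sigma$ consists of the vectors supported within a member of $\mathcal S$. We write $v_T$ for $v$ with its entries outside $T$ set to zero, $1_T$ for the indicator of $T$, and $\odot$ for the entrywise product. A *model projection* returns
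$$T(v)\in\arg\max_{T\in\mathcal S}\|v_T\|,\qquad \mathcal M(v)=v_{T(v)} .$$

The signal has analysis coefficients $x^*\in\Sigma\cap\operatorname{range}(D)$, supported in $T^*\in\mathcal S$, and we observe $u=\Phi D^Tx^*+n$. We work with coefficients and use the objective
$$f(x)=\|b-Ax\|^2,\qquad A=\begin{bmatrix}\Phi D^T\\ I-DD^T\end{bmatrix},\quad b=\begin{bmatrix}u\\0\end{bmatrix}.$$
Thus $f(x^*)=\|n\|^2$, and $f$ is the usual data error when $D=I$. Since $\|D^T\|=1$, error bounds on coefficients pass to the signal. Let $L$ be the maximum of $\|Av\|^2$ over unit vectors $v\in\Sigma$.

Our iterates are averages of model vectors. For $\theta\in(0,1]$, we measure their distance from $x^*$ by
$$\Psi(p)=\frac1{1+\theta}\,\inf\ \mathbb E\Big[\|(X-x^*)_T\|^2+\theta\|x^*_{T^c}\|^2\Big].\tag{1}$$
The infimum is over finitely valued random pairs $(T,X)$ with $T\in\mathcal S$, $\operatorname{supp}X\subseteq T$ and $\mathbb EX=p$. It is $+\infty$ if there is no such pair. The function $\Psi$ is convex, and is related to the squared latent group norm of [12].

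We say that the *model null space property* (MNSP) holds at $x^*$, with parameters $\theta$, $\varepsilon\in(0,1)$ and $\mu>0$, if
$$(1+\varepsilon)\|p-x^*\|^2\le(1-\varepsilon)\Psi(p)+\tfrac1\mu\|A(p-x^*)\|^2\quad\text{for all }p.\tag{2}$$

The customary stable embedding condition implies (2). Indeed, suppose that $\frac{\mu_{2K}}2\|d\|^2\le\|Ad\|^2\le\frac{L_{2K}}2\|d\|^2$ for $d\in\Sigma-\Sigma$, and take $\theta=1$. With $h=p-x^*$ and an independent copy $X'$ of $X$,
$$\tfrac{\mu_{2K}}2\mathbb E\|X-x^*\|^2\le\|Ah\|^2+\tfrac12\mathbb E\|A(X-X')\|^2\le\|Ah\|^2+\tfrac{L_{2K}}2\big(\mathbb E\|X-x^*\|^2-\|h\|^2\big).$$
Hence $\|h\|^2\le2(1-\mu_{2K}/L_{2K})\Psi(p)+2\|Ah\|^2/L_{2K}$, which gives (2) whenever $L_{2K}<2\mu_{2K}$. Our sharp thresholds come from taking $\theta$ small instead.

## 3 NIHT and the NIRT algorithm

Nesterov iterative hard thresholding (NIHT) [1] mixes a gradient step $y_i$ with a weighted sum of past gradients, and projects the mixture onto the model. Cevher and Jafarpour state the following guarantee, in which $L_f$ is the Lipschitz constant of $\nabla f$.

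**Theorem 1 ([1, Theorem 2])** *NIHT satisfies $f(y_i)-f(x^*)\le 2L_f\|x^*\|^2/(i+1)^2+\delta_i^2$, where $\delta_i^2$ is a weighted sum of the squared projection errors observed during the run.*

They also bound the signal error in terms of $\delta_i$, assuming a stable embedding and that $\Phi\Phi^T$ is nearly a multiple of the identity. Neither bound shows that $\delta_i$ becomes small. A priori guarantees for other momentum schemes are given in [6, 7] under conditions on the embedding constants.

We introduce *Nesterov iterative reweighted thresholding* (NIRT). Its thresholding operator $\mathcal T$ has parameters $\eta,\theta\in(0,1]$ and an integer $J\ge1$. Given an input $v$ and a mask $\omega\in[0,1]^{N'}$, define
$$a_j(\omega)=\frac{v_j}{\eta+(1-\eta)\omega_j},\qquad c_j(\omega)=a_j(\omega)^2\big(1-(1-\theta)\omega_j\big).$$
Start from $\omega^0=0$, and for $k=0,\dots,J$ compute
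$$T_k=T\big(\sqrt{c(\omega^k)}\big),\quad G_k=\langle c(\omega^k),1_{T_k}-\omega^k\rangle,\quad\omega^{k+1}=\omega^k+\tfrac2{k+2}(1_{T_k}-\omega^k).\tag{3}$$
The output is $\mathcal T(v)=\omega^k\odot a(\omega^k)$, for the $k\in\{1,\dots,J\}$ with the smallest $G_k$. The factor $1-(1-\theta)\omega_j$ discounts coordinates that earlier projections have already selected.

The NIRT recursion, with $y_0=z_0=0$ and $\eta=\tau/(1+\theta)$, is
$$\begin{aligned}x_i&=\frac{y_i+\tau z_i}{1+\tau},&\bar z_i&=(1-\tau)z_i+\tau x_i,\\ z_{i+1}&=\mathcal T\Big(\bar z_i-\frac{\tau}{2\mu}\nabla f(x_i)\Big),\qquad&y_{i+1}&=(1-\tau)y_i+\tau z_{i+1}.\end{aligned}\tag{4}$$
Each iteration uses one gradient and $J+1$ model projections.

**Theorem 2** *Suppose that the MNSP (2) holds at $x^*$, and choose*
$$0<\tau\le\min\Big\{\frac\varepsilon{16},\ \max\Big\{\frac{\sqrt\mu}{\|A\|},\frac{\varepsilon\theta\mu}{128L}\Big\}\Big\},\qquad J\ge\frac{4\cdot10^6}{\varepsilon^2\theta^2\tau^5}.$$
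*Put $V=2\|x^*\|^2+\|u\|^2/\mu$. For every noise vector $n$ and every $i$, NIRT satisfies*
$$\min_{j\le i}f(y_j)\le(1+\varepsilon)f(x^*)+\mu\Big(1-\frac{\varepsilon\tau}8\Big)^iV,$$
$$\|\mathcal M(z_i)-x^*\|^2\le5\Big(1-\frac{\varepsilon\tau}8\Big)^iV+\frac{40\|n\|^2}{\varepsilon\mu}.$$

Compared with Theorem 1, there is no run-dependent term, the rate is linear, and nothing is assumed about $\Phi\Phi^T$.

Several ingredients have precedents. Recursion (4) is Nesterov's scheme for strongly convex functions [2], and (3) is a Frank–Wolfe iteration analyzed through its duality gap [11]. At $\theta=1$, the operator $\mathcal T$ is a form of $Q$-aggregation [10]. Learned coordinate weights appear in reweighted least squares [9] and in adaptively regularized hard thresholding [8]. Liu and Barber [13] analyze thresholding operators through inner-product inequalities. The new step is the choice of $c(\omega)$ and the resulting inequality (6), which holds for every family $\mathcal S$.

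All proofs are in the appendix. We next determine how many Gaussian measurements Theorem 2 requires.

## 4 Phase Transition Results

**Phase transition.** Let $\Phi$ have independent $\mathcal N(0,1/M)$ entries, and let $g$ be a standard Gaussian vector. Put $H=2R+2$ and $I(s)=\frac12(s-1-\log s)$. Let $w\ge\sqrt K$ be any number with
$$w^2\ge\mathbb E\max_{T\in\mathcal S}\|g_T\|^2 .$$
The choice $w=\sqrt K+\sqrt H$ is always valid.

**Theorem 3** *Let $\varepsilon\in(0,1/4]$. Take $r=\min\{\sqrt K,\sqrt H\}$ in (i) and $r=\sqrt K$ in (ii). Set $\theta=\max\{\varepsilon,r/w\}$ and $\mu=\varepsilon^2/2$, and suppose that*
$$s:=\Big(\frac{w+r}{\sqrt M}+3\varepsilon\Big)^2<1 .$$
*Then $L\le10$ except with probability $e^{-M/2}$, and:*

*(i) for each $x^*\in\Sigma$, the MNSP holds at $x^*$ except with probability $\sqrt2\,e^{-MI(s)}$;*

*(ii) the MNSP holds at every $x^*\in\Sigma$ except with probability $\sqrt2\,e^{R-MI(s)}$.*

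On these events we may take $\tau=\varepsilon^4/2560$ and $J=O(\varepsilon^{-24})$. For $\zeta\in(0,1)$, Theorem 2 then gives error at most $\zeta\|x^*\|+O(\varepsilon^{-3/2})\|n\|$ after $O(\varepsilon^{-5}\log\frac1{\varepsilon\zeta})$ iterations. We call this *stable recovery*. None of these counts depends on $N$, $K$ or $\mathcal S$.

**Corollary 1** *Fix $\delta>0$ and let $K+R\to\infty$. With $\varepsilon$ depending only on $\delta$, and with probability tending to one, NIRT stably recovers*

*(i) any given signal, if $M\ge(1+\delta)(w+r)^2$ with $r=\min\{\sqrt K,\sqrt H\}$, and hence if $M\ge(1+\delta)(K+H+7\sqrt{KH})$;*

*(ii) all signals simultaneously, if $K=o(R)$ and $M\ge(2e+\delta)R$.*

*In particular, $M\ge(1+\delta)(K+2R)$ suffices in (i) when $K=o(R)$ or $R=o(K)$.*

The closest general result that we know is due to Oymak, Recht and Soltanolkotabi [4, Theorem 2.2]. They prove that projected gradient descent on a nonconvex set converges when $M>32m_0$, where $m_0$ is essentially the squared Gaussian width of the closed cone generated by $\Sigma-x^*$. This cone contains $\Sigma$. So if $K$ is the largest support size and $w$ is chosen minimal, their condition asks for at least about $32w^2$ measurements. Ours asks for $(w+r)^2$, which is always at most $4w^2$ and is $(1+o(1))w^2$ when $r=o(w)$. A leading constant of one is familiar from convex programs, with the width of the descent cone in place of $w$ [14].

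**Model-based recovery.** For plain sparsity with $K=o(N)$, Corollary 1 gives $2K\log(N/K)$ and $2eK\log(N/K)$, the asymptotic weak and strong thresholds of Donoho and Tanner [5]. For $K$ spikes separated by at least $\Delta$ zeros, the same two constants multiply $R=\log\binom{N-(K-1)\Delta}{K}$, provided that $K=o(R)$. For $K$ coefficients in $C$ clusters we have $R\le2C\log(N+1)$, so $(1+\delta)K$ measurements suffice when $C\log N=o(K)$. All of these statements also hold for analysis sparsity in any tight frame.

Explicit constants have been obtained for particular models, including groups [15] and trees [16], and message passing can exploit a denoiser designed for the model at hand [17]. Specialized methods can beat our bound when $K$ and $R$ are comparable. An example is $\ell_1$-minimization with $K$ proportional to $N$.

**Optimality.** The term $K$ is necessary even when the support is known. For the other term, consider any randomized algorithm that receives $(\Phi,u)$, has unlimited computing power, and accesses $\mathcal S$ only by calling $T(\cdot)$.

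**Theorem 4** *Fix $\alpha,\gamma>0$ and $\sigma\in(0,1]$. Let $D=I$, $N=K^3$ and $M=\lfloor\gamma\alpha K\rfloor$. There are $c>0$ and an integer $B$ such that the following holds, as $K\to\infty$ through multiples of $B$, for every algorithm making at most $e^{cK}$ calls. In each case there is a model with $\log|\mathcal S|\le\alpha K$, and a projection routine for it, with the stated property.*

*(i) If $(1+\sigma^2)\gamma<2$, then for some unit vector $x^*\in\Sigma$ and $n\sim\mathcal N(0,\sigma^2I/M)$, the error is at least $1/2$ with probability $1-o(1)$.*

*(ii) If $(1+\sigma^2)\gamma<2e$, then with probability $1-o(1)$ there are a unit vector $x^*\in\Sigma$ and noise with $\|n\|\le2\sigma$ for which the error is at least $1/2$.*

Here $\sigma$ may be arbitrarily small and $\alpha$ arbitrarily large. Therefore neither the constant $2$ nor the constant $2e$ in Corollary 1 can be lowered.

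## 5 Conclusion

Reweighting the model projection replaces the online guarantee of [1] by an a priori linear rate. The resulting measurement bound is optimal to first order, in the worst case over models, whenever $K$ and $\log|\mathcal S|$ have different orders. We do not determine the best constant when they are comparable, and our guarantee concerns NIRT rather than unmodified NIHT. The dependence of $\tau$ and $J$ on $\varepsilon$ is far from practical, and we make no empirical claim.

## Appendix: Proofs

**Lemma 1** *Let $p=\mathcal T(v)$, let $G$ be the selected value of $G_k$, and let $\Delta=\max_{T\in\mathcal S}\|(v-x^*)_T\|$. Then*
$$0\le G\le\frac{144\Delta^2}{\theta\eta^5J},\tag{5}$$
$$2\langle v-p,\,p-x^*\rangle\ge\eta(1+\theta)\big(\Psi(p)-\|p-x^*\|^2\big)-\eta G.\tag{6}$$

**Proof 1 (Lemma 1)** Let $P=\operatorname{conv}\{1_T:T\in\mathcal S\}$, so that $\omega^k\in P$ for $k\ge1$.

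We first prove (6). Let $\omega,a,c$ be the selected quantities. Put $h=p-x^*$, $e=a-x^*$ and $d=(1-\omega)\odot a$. Then $v-p=\eta d$ and $h=e-d$. Define
$$m_j=\omega_je_j^2+\theta(1-\omega_j)(x^*_j)^2 .$$
Choose a random $T\in\mathcal S$ with $\mathbb E1_T=\omega$ and take $X=a_T$ in (1). This shows that $\sum_jm_j\ge(1+\theta)\Psi(p)$. The identities
$$2d_jh_j+h_j^2=e_j^2-d_j^2,\qquad h_j^2=\omega_je_j^2+(1-\omega_j)(x_j^*)^2-\omega_j(1-\omega_j)a_j^2$$
combine to give
$$2d_jh_j+(1+\theta)h_j^2-m_j=\big(1-(1-\theta)\omega_j\big)e_j^2-(1-\omega_j)c_j .$$
For $j\in T^*$, the right side is at least $-(1-\omega_j)c_j$. For $j\notin T^*$ we have $e_j=a_j$, so it equals $\omega_jc_j$. Its sum over $j$ is therefore at least $-\langle c,1_{T^*}-\omega\rangle\ge-G$. Multiplying by $\eta$ gives (6).

We now prove (5). The vector $c(\omega)$ is the gradient of $F(\omega)=\sum_jv_j^2\kappa(\omega_j)$, where
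$$\kappa'(t)=\frac{1-(1-\theta)t}{(\eta+(1-\eta)t)^2},\qquad\theta\le\kappa'\le\eta^{-2},\qquad-3\eta^{-3}\le\kappa''\le0\quad\text{on }[0,1].$$
Since $T_k$ has at least the $c(\omega^k)$-weight of $T^*$,
$$\theta\|v_{T^*\setminus T_k}\|^2\le\eta^{-2}\|v_{T_k\setminus T^*}\|^2\le\eta^{-2}\Delta^2 .$$
Thus $\|v\odot(1_{T_k}-1_{T^*})\|^2\le2\Delta^2/(\theta\eta^2)$ for every $k\ge0$. By convexity and the triangle inequality,
$$\|v\odot(1_{T_k}-\omega^k)\|^2\le8\Delta^2/(\theta\eta^2)\qquad(k\ge1).$$

Put $\Gamma=24\Delta^2/(\theta\eta^5)$ and $\beta_k=\max_PF-F(\omega^k)$. Concavity gives $0\le\beta_k\le G_k$ for $k\ge1$. Since $\omega^1=1_{T_0}$, we also have $G_1\le\eta^{-2}\|v\odot(1_{T_1}-\omega^1)\|^2\le\Gamma$. Taylor's formula gives $\beta_{k+1}\le\beta_k-\frac{2G_k}{k+2}+\frac{2\Gamma}{(k+2)^2}$, and so
$$(k+1)(k+2)\beta_{k+1}\le k(k+1)\beta_k+2(k+1)(\beta_k-G_k)+2\Gamma .$$
Induction yields $(k+1)\beta_k\le2\Gamma$. Summing the same inequality then gives $\sum_{k=1}^J2(k+1)G_k\le(6J+2)\Gamma$. The weights sum to $J(J+3)$, so $G\le6\Gamma/J$. ∎

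**Proof 2 (Theorem 2)** In (1), write $X-x^*=(X-x^*)_T-x^*_{T^c}$. Both terms lie in $\Sigma$, and they are orthogonal. Jensen's inequality and Cauchy–Schwarz give
$$\|p-x^*\|^2\le2\Psi(p)/\theta,\qquad\|A(p-x^*)\|^2\le4L\Psi(p)/\theta.\tag{7}$$
Under either bound in the maximum that restricts $\tau$, it follows that $\tau^2L\le\mu$ and
$$\tfrac{\tau^2}\mu\|A(p-p')\|^2\le\|p-p'\|^2+\tfrac{\varepsilon\tau}{16}\big(\Psi(p)+\Psi(p')\big).\tag{8}$$

All iterates have finite $\Psi$. We drop the index $i$ and mark the next iterate by $+$. Define
$$S=(1-\tfrac\varepsilon2)\Psi(y)+\tfrac{\varepsilon\tau}4\Psi(z),\qquad E=(1-\tau)\|z-x^*\|^2+S+f(y)/\mu .$$
Since $\Psi(0)\le\|x^*\|^2$, we have $E_0\le V$.

*One iteration.* From (4),
$$y^+-x=\tau(z^+-\bar z)=(1-\tau)(y-x)+\tau(x^*-x)+\tau(z^+-x^*).$$
Expanding the quadratic $f$ at $x$ gives
$$f(y^+)\le(1-\tau)f(y)+\tau\|n\|^2-\tau\|A(x-x^*)\|^2+\tau\langle\nabla f(x),z^+-x^*\rangle+\tau^2\|A(z^+-\bar z)\|^2.\tag{9}$$
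Next, apply (6) to $v=\bar z-\frac\tau{2\mu}\nabla f(x)$:
$$\begin{aligned}\|\bar z-x^*\|^2&-\|z^+-x^*\|^2-\|z^+-\bar z\|^2=2\langle\bar z-z^+,z^+-x^*\rangle\\&\ge\tau\big(\Psi(z^+)-\|z^+-x^*\|^2-G\big)+\tfrac\tau\mu\langle\nabla f(x),z^+-x^*\rangle.\end{aligned}\tag{10}$$
We also have
$$\|\bar z-x^*\|^2=(1-\tau)\|z-x^*\|^2+\tau\|x-x^*\|^2-\tau(1-\tau)\|z-x\|^2 .$$
Use (2) at $p=x$, together with $\varepsilon\|x-x^*\|^2+(1-\tau)\|z-x\|^2\ge\frac\varepsilon2(1-\tau)\|z-x^*\|^2$. This gives
$$\|\bar z-x^*\|^2-\tfrac\tau\mu\|A(x-x^*)\|^2\le(1-\tfrac{\varepsilon\tau}2)(1-\tau)\|z-x^*\|^2+\tau(1-\varepsilon)\Psi(x).\tag{11}$$
Combining (8)–(11), we obtain
$$E^+\le(1-\tfrac{\varepsilon\tau}2)(1-\tau)\|z-x^*\|^2+\tfrac{1-\tau}\mu f(y)+\tfrac\tau\mu\|n\|^2+\tau G+S',$$
where
$$S'=S^+-\tau\Psi(z^+)+\tau(1-\varepsilon)\Psi(x)+\tfrac{\varepsilon\tau}{16}\big(\Psi(z^+)+\Psi(\bar z)\big).$$
Since $\Psi$ is convex and nonnegative,
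$$\Psi(y^+)\le(1-\tau)\Psi(y)+\tau\Psi(z^+),\quad\Psi(\bar z)\le\Psi(z)+\tau\Psi(x),\quad\Psi(x)\le\Psi(y)+\tau\Psi(z).$$
Substitute these into $S'$ in order. The coefficient of $\Psi(z^+)$ becomes negative. That of $\Psi(y)$ is at most $(1-\frac\varepsilon2)(1-\tau)+\tau(1-\frac{3\varepsilon}4)=1-\frac\varepsilon2-\frac{\varepsilon\tau}4$. That of $\Psi(z)$ is at most $\tau^2+\frac{\varepsilon\tau}{16}\le\frac{\varepsilon\tau}8$. Hence $S'\le(1-\frac{\varepsilon\tau}4)S$, and
$$E^+\le(1-\tfrac{\varepsilon\tau}4)E+\tfrac\tau\mu\big(\|n\|^2-(1-\tfrac\varepsilon4)f(y)\big)+\tau G.\tag{12}$$

*The thresholding error.* Put $E'=E/(\varepsilon\theta)$. We have $\|z-x^*\|^2\le2E$ and $\Psi(x)\le\Psi(y)+\tau\Psi(z)\le4E/\varepsilon$. By (7), $\|x-x^*\|^2\le8E'$. Consequently $\|\bar z-x^*\|^2\le8E'$ and $\|z-x\|^2\le20E'$. Since $x-y=\tau(z-x)$, inequality (8) gives
$$f(x)/\mu\le2f(y)/\mu+2\|z-x\|^2+\tfrac{\varepsilon\tau}8\big(\Psi(z)+\Psi(x)\big)\le43E'.$$
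For $T\in\mathcal S$ we have $\|(\nabla f(x))_T\|\le2\sqrt{Lf(x)}$. Using $\tau^2L\le\mu$, we get
$$\Delta^2\le2\|\bar z-x^*\|^2+2f(x)/\mu\le102E' .$$
Now (5), the bound $\eta\ge\tau/2$ and the choice of $J$ give $G\le\varepsilon E/8$.

*Conclusion.* Inequality (12) therefore implies
$$E_i\le(1-\tfrac{\varepsilon\tau}8)^iV+8\|n\|^2/(\varepsilon\mu).$$
The estimation bound follows from $\|\mathcal M(z_i)-x^*\|^2\le4\|z_i-x^*\|^2\le5E_i$. For the objective bound, we may assume that $f(y_j)\ge(1+\varepsilon)\|n\|^2$ for all $j<i$. The middle term of (12) is then nonpositive at each of these steps, so $f(y_i)\le\mu E_i\le\mu(1-\frac{\varepsilon\tau}8)^iV$. ∎

For Theorem 3 we use three standard facts. Let $\Xi=\sqrt M\Phi$, and let $g\in\mathbb R^N$, $g'\in\mathbb R^M$ and $g_0\in\mathbb R$ be standard Gaussian, all independent.

* **Concentration.** If $F$ is a 1-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2/2}$.
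* **Chevet–Gordon inequality** [18]. For compact $\mathcal K$ in the unit ball, $\mathbb E\max_{h\in\mathcal K}\|\Xi h\|\le\sqrt M+\mathbb E\max_{h\in\mathcal K}\langle g,h\rangle$.
* **Gordon's comparison** [19]. For compact $\mathcal K$ in the unit sphere, $\min_{h\in\mathcal K}\|\Xi h\|+g_0$ stochastically dominates $\|g'\|-\max_{h\in\mathcal K}\langle g,h\rangle$.

The next lemma passes exponential moments through Gordon's comparison, a device used by Stojnic [20].

**Lemma 2** *Let $\mathcal K$ be a compact subset of the unit sphere with $\mathbb E\max_{h\in\mathcal K}\langle g,h\rangle\le W$, and let $s\in(0,1)$. Then*
$$\mathbb P\Big(\min_{h\in\mathcal K}\|\Xi h\|\le\sqrt{sM}-W\Big)\le\sqrt2\,e^{-MI(s)}.$$

**Proof 3 (Lemma 2)** Denote the minimum by $Y$. For $\lambda>0$, comparison and concentration give
$$e^{\lambda^2/2}\,\mathbb Ee^{-\lambda Y}\le e^{\lambda W+\lambda^2/2}\,\mathbb Ee^{-\lambda\|g'\|}.$$
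With $t_0=\sqrt{sM}$, the probability in question is thus at most $e^{\lambda t_0}\mathbb Ee^{-\lambda\|g'\|}$. Take $\lambda=M/t_0-t_0$, and use $t^2/2\ge t_0t-t_0^2/2$ in the density of $\|g'\|$. The bound becomes
$$\frac{e^{\lambda t_0+t_0^2/2}}{2^{M/2-1}\Gamma(M/2)}\int_0^\infty t^{M-1}e^{-Mt/t_0}\,dt=e^{M-sM/2}\Big(\frac sM\Big)^{M/2}\frac{\Gamma(M)}{2^{M/2-1}\Gamma(M/2)} .$$
The remainder in Stirling's formula is decreasing, so the last fraction is at most $\sqrt2\,(M/e)^{M/2}$. ∎

**Proof 4 (Theorem 3 and Corollary 1)** Suppose that $|\mathcal S|$ nonnegative variables each have tail at most $e^{-t^2/2}$. Then the expected square of their maximum is at most $\int_0^\infty\min\{1,e^{R-t/2}\}\,dt=H$. Applying this to $(\|g_T\|-\sqrt K)_+$ shows that $w=\sqrt K+\sqrt H$ is valid.

The vector $Dg$ is distributed as an orthogonal projection of a standard Gaussian vector. By Jensen's inequality, applying $D^T$ to a set therefore does not increase its Gaussian width. Since $w\le\sqrt M$, the Chevet–Gordon inequality and concentration give $\|\Phi D^Tv\|\le3\|v\|$ on $\Sigma$, except with probability $e^{-M/2}$. On this event $L\le10$.

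Let $\mathcal U$ be a compact set of unit vectors such that $x^*_{T^c}\in\|x^*_{T^c}\|\,\mathcal U$ for every $T\in\mathcal S$. There are two useful choices.

* The set of all unit vectors supported in $T^*$ has $\mathbb E\max_{d\in\mathcal U}\langle g,d\rangle^2\le K$. It serves every $x^*$ supported in $T^*$.
* For a single $x^*$, a set of at most $|\mathcal S|$ vectors suffices, and the same expectation is at most $H$.

In either part of the theorem we may thus assume that this expectation is at most $r^2$. Define
$$\mathcal C=\sqrt{1+\theta}\ \operatorname{conv}\big\{v+t\,d/\sqrt\theta:\ v\in\Sigma,\ d\in\mathcal U,\ \|v\|^2+t^2\le1\big\}.$$
This set is compact, convex and symmetric. By (1) and Jensen's inequality, $p-x^*\in\sqrt{\Psi(p)}\,\mathcal C$ whenever $\Psi(p)$ is finite. The squared Gaussian width of $\mathcal C$ is at most
$$(1+\theta)(w^2+r^2/\theta)\le(1+\varepsilon)(w+r)^2 .$$
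Indeed, the left side equals $(w+r)^2$ if $\theta=r/w$, and is at most $(1+\varepsilon)w^2+r^2+rw$ if $\theta=\varepsilon>r/w$.

Let $\mathcal K$ be the intersection of $(1-\varepsilon)^{-1}D^T\mathcal C$ with the unit sphere. If it is nonempty, its width is at most $\frac{\sqrt{1+\varepsilon}}{1-\varepsilon}(w+r)\le w+r+2\varepsilon\sqrt M$. By Lemma 2, except with probability $\sqrt2e^{-MI(s)}$,
$$\|\Phi d\|\ge\varepsilon\quad\text{for all }d\in\mathcal K.\tag{13}$$

We deduce (2) from (13). We may assume that $(1-\varepsilon)\Psi(p)<(1+\varepsilon)\|p-x^*\|^2$. The unit vector $h=(p-x^*)/\|p-x^*\|$ then lies in $\sqrt{(1+\varepsilon)/(1-\varepsilon)}\,\mathcal C$. If $\|(I-DD^T)h\|\ge\varepsilon$, then $\|Ah\|\ge\varepsilon$. Otherwise $\|D^Th\|^2\ge1-\varepsilon^2$, so $D^Th/\|D^Th\|\in\mathcal K$, and
$$\|Ah\|^2\ge\varepsilon^2\|D^Th\|^2+\|(I-DD^T)h\|^2\ge\varepsilon^2 .$$
In both cases $\|Ah\|^2/\mu\ge2\ge1+\varepsilon$, which gives (2). This proves (i). A union bound over $T^*$ proves (ii).

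Part (i) of the corollary follows by taking $\varepsilon$ small and using $(\sqrt K+\sqrt H+r)^2\le K+H+7\sqrt{KH}$. For part (ii), the failure bound decreases with $M$, so consider $M\sim\gamma R$ with $\gamma=2e+\delta$. With $w=\sqrt K+\sqrt H$, we have $s\to(\sqrt{2/\gamma}+3\varepsilon)^2$. Moreover,
$$\gamma I(2/\gamma)=1+\tfrac\gamma2\log\tfrac\gamma{2e}>1 .$$
Hence $R-MI(s)\to-\infty$ for a sufficiently small fixed $\varepsilon$. ∎

The last proof combines the $\epsilon$-net argument of [21] with a second-moment calculation of the kind used in [22].

**Proof 5 (Theorem 4)** Write $R=\alpha K$; in both cases $M\le6R$. Constants may depend on $\alpha,\gamma,\sigma$.

*The model.* Split the coordinates into $K$ groups of size $K^2$. A *transversal* contains one coordinate from each group. Let $\mathcal S$ consist of $\ell=2\lfloor e^R/2\rfloor$ independent uniform transversals $T_1,\dots,T_\ell$. The projection routine breaks ties by lowest index. With independent standard Gaussian vectors $\xi_i$, put
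$$x^{(i)}=1_{T_i}/\sqrt K,\qquad U_i=\Xi x^{(i)}+\sigma\xi_i .$$
Then $U_i\sim\mathcal N(0,(1+\sigma^2)I)$ is independent of the list of supports. Let $\mathcal G_i$ be the event that, on input $(\Phi,U_i/\sqrt M)$, the algorithm estimates $x^{(i)}$ with error less than $1/2$.

We will use one estimate twice. Let $U,U'\in\mathbb R^M$ have independent centered Gaussian coordinate pairs, with variance $\nu$ and correlation $\rho\in[0,1)$. The ratio of their joint density to the product of the marginals is at most
$$(1-\rho^2)^{-M/2}\exp\big(\rho(\|U\|^2+\|U'\|^2)/2\nu\big).\tag{14}$$
In both uses, $\nu\ge1/2$ and $\rho=k/(K\nu)\le1/(1+\sigma^2)$, where $k$ is the overlap of two independent transversals of at most $K$ groups. If the squared norms are $O(K)$, then (14) is at most $e^{Ck}$, and
$$\mathbb Ee^{Ck}\le(1+e^C/K^2)^K=1+o(1).\tag{15}$$

*Claim.* Fix $\epsilon\in(0,1)$, and let $B=\lceil12/\epsilon\rceil$. If $c$ is small enough, then uniformly over $i>\ell/2$ and $\|U\|^2\le(2-\epsilon)R$,
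$$\mathbb P(\mathcal G_i\mid U_i=U)=o(1).\tag{16}$$

Put $\delta=\epsilon/16$ and $q=e^{-(1-\delta)R}$. Run the algorithm on the same input with $T_i$ deleted from the list. Let $v_1,\dots,v_Q$ be its queries, where $Q\le e^{cK}$, and let $v_{Q+1}$ be its output. Say that $T_i$ *wins* at $v$ if $\|v_{T_i}\|>\|v_{T_j}\|$ for all $j\le\ell/2$. Unless $T_i$ wins at some query, this run coincides with the true run.

Except with probability $\ell(2/K)^K$, we have $|T_i\cap T_j|\le K/2$ for all $j\le\ell/2$. In that case $\|v-x^{(i)}\|<1/2$ implies
$$\|v_{T_i\setminus T_j}\|-\|v_{T_j\setminus T_i}\|\ge1/\sqrt2-\sqrt2\,\|v-x^{(i)}\|>0 .$$
So $\mathcal G_i$ forces $T_i$ to win at some $v_m$ with $m\le Q+1$.

Sets of transversals of the form $\{T:\|v_T\|^2\ge t\}$ are cut out by halfspaces in $\mathbb R^N$. By Sauer's lemma there are at most $(K^{2K}+1)^{N+1}$ of them. One of uniform measure at least $q$ misses $T_1,\dots,T_{\ell/2}$ with probability at most $e^{-q\ell/2}$, which is doubly exponentially small. With probability $1-o(1)$, therefore, a win at $v_m$ implies that $\{T:\|(v_m)_T\|\ge\|(v_m)_{T_i}\|\}$ has measure less than $q$.

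Split the groups into $B$ equal blocks, and let $S_b$ be the part of $T_i$ in block $b$. Let $\pi_{b,m}$ be the fraction of transversals $S$ of that block with $\|(v_m)_S\|\ge\|(v_m)_{S_b}\|$. By independence across blocks, $\prod_b\pi_{b,m}$ is at most the measure just considered. It thus suffices to show that each event
$$\mathcal E_b=\{\pi_{b,m}\le q^{1/B}\text{ for some }m\le Q+1\}$$
has conditional probability $o(1)$.

Let $\mathbb Q$ be the law under which $U$ is fixed, while $\Xi$, $S_b$, the other supports and the algorithm's coins are independent with their unconditional laws. Under $\mathbb Q$ the vectors $v_m$ are independent of $S_b$, so
$$\mathbb Q(\mathcal E_b)\le(Q+1)q^{1/B}.$$
Let $\varphi_\nu$ be the density of $\mathcal N(0,\nu I)$. Put $Y=\Xi1_{S_b}/\sqrt K$ and $\nu=1+\sigma^2-1/B$. By Bayes' rule, the law of these variables given $U_i=U$ has density $Ze^\iota$ with respect to $\mathbb Q$, where
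$$e^\iota=\frac{\varphi_\nu(U-Y)}{\varphi_{1+\sigma^2}(U)},\qquad Z=\frac{\mathbb E_{x'}\varphi_{\sigma^2}(U-Y-\Xi x')}{\varphi_\nu(U-Y)} .$$
Here $\sqrt K\,x'$ is the indicator of a fresh transversal of the other blocks. We bound both factors under the conditional law.

Put $\beta=1/(B(1+\sigma^2))$. Given $U_i=U$, we have $Y=\beta U+\sqrt{(1-\beta)/B}\,\chi$ with $\chi$ standard Gaussian. Since $e^\iota$ is the ratio of the conditional density of $Y$ to its unconditional density,
$$\iota=-\tfrac M2\log(1-\beta)-\tfrac\beta2\|\chi\|^2+\tfrac{B\beta^2}2\|U\|^2+\beta\sqrt{B(1-\beta)}\,\langle U,\chi\rangle .$$
Its mean is at most
$$\frac{M\beta^2}2+\frac{\|U\|^2}{2B}\le\frac{3R}{B^2}+\Big(1-\frac\epsilon2\Big)\frac RB\le(1-4\delta)\frac RB,$$
and its variance is $O(K)$. So $\iota\le(1-3\delta)R/B$ with probability $1-o(1)$.

Also $\|U-Y\|^2=O(K)$ with probability $1-o(1)$. Given $U$ and $Y$, the columns of $\Xi$ outside block $b$ have density $Z$ with respect to their unconditional law. The conditional mean of $Z$ is therefore its second moment under that law. This is the average over overlaps of the density ratio in (14), evaluated at $(U-Y,U-Y)$. By (15) it is $1+o(1)$. Hence $Z\le e^{\delta R/B}$ with probability $1-o(1)$. Altogether,
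$$\mathbb P(\mathcal E_b\mid U_i=U)\le o(1)+e^{(1-2\delta)R/B}(Q+1)q^{1/B}=o(1)+(Q+1)e^{-\delta R/B}.$$
Taking $c<\delta\alpha/B$ proves (16).

*Part (i).* Choose $\epsilon$ with $(1+\sigma^2)\gamma<2-\epsilon$. Then $\|U_\ell\|^2\le(2-\epsilon)R$ with probability $1-o(1)$, so $\mathbb P(\mathcal G_\ell)=o(1)$. Averaging over the list gives a fixed model and signal.

*Part (ii).* Choose $\epsilon$ with $(1+\sigma^2)\gamma/e<2-\epsilon$. Call an index $i>\ell/2$ *short* if $\|U_i\|^2\le(1+\sigma^2)M/e$. Since $I(1/e)=1/(2e)$, Cramér's theorem shows that this has probability $\pi=e^{-M/(2e)+o(M)}$. As $\gamma<2e$, we have $\ell\pi\to\infty$. By (14) and (15), two distinct indices are both short with probability at most $(1+o(1))\pi^2$. Chebyshev's inequality then gives at least $\ell\pi/4$ short indices with probability $1-o(1)$.

Given $U_i$ for a short index, $\xi_i$ is Gaussian with covariance $I/(1+\sigma^2)$ and mean $\sigma U_i/(1+\sigma^2)$. This mean has norm at most $\sqrt M/2$, so $\|\xi_i\|\le2\sqrt M$ with conditional probability $1-o(1)$. Together with (16), this shows that the expected number of short indices for which $\mathcal G_i$ holds or $\|\xi_i\|>2\sqrt M$ is $o(\ell\pi)$. By Markov's inequality, with probability $1-o(1)$ some short index has neither property. For that index, take $x^*=x^{(i)}$ and $n=\sigma\xi_i/\sqrt M$. Averaging over the list again gives a fixed model. ∎
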